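# The exact price of Gaussian posteriors in PAC-Bayes

Claude

*Autonomous unpublished manuscript*

**Abstract.** PAC-Bayes bounds hold for all posteriors, but they are usually optimised over Gaussian ones. We determine what this restriction costs for convex risks, uniformly in the dimension. If the Gaussian prior is left unchanged, no finite reweighting of the Kullback–Leibler penalty compensates for it. If the prior variance is multiplied by $T<1$, Gaussian posteriors match every posterior at the price of a factor $\kappa^{T/(1-T)+o(1)}$ on the penalty, where $\kappa$ bounds the Hessian of the rescaled risk. This exponent is exact for every $T$, and the best $T$ gives the price $(1+o(1))\log\kappa/\log\log\kappa$. The proof reveals a Gaussian vector adaptively, so that the conditional Hessian of a convex function grows no faster than in dimension one. We deduce dimension-free guarantees for variational PAC-Bayes with any convex Lipschitz loss, and a sharp temperature threshold for cold posteriors.

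## 1 Introduction

A PAC-Bayes bound certifies a posterior through its mean empirical risk and its divergence from a prior (see Catoni, 2007; Alquier, 2024). For the Kullback–Leibler (KL) divergence, the best posterior is a Gibbs measure and the best value is a Legendre transform. These are rarely computable, and many applications make two choices:

- the prior is Gaussian;
- the posterior is sought among Gaussian measures only.

Picard-Weibel and Guedj (2022, Section 7.3) view such a restriction as a new penalisation, equal to $+\infty$ outside the variational family. Its Legendre transform is smaller than the original one, and they ask whether the difference is significant. They have the generalisation gap in mind as the argument of the transform. We answer the question for concave arguments, which is the case that decides the quality of the optimised bound when the risk is convex.

Existing guarantees for Gaussian approximations are obtained model by model, or carry the dimension explicitly (Alquier et al., 2016; Alquier and Ridgway, 2020). Finer results concern posteriors that are already nearly Gaussian (Katsevich and Rigollet, 2024). Neither kind shows that a Gaussian posterior has small divergence whenever the Gibbs posterior does.

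The closest results come from convex geometry. Following Eldan and Lehec (2014), Bizeul and Klartag (2025) compare norms of log-concave and Gaussian vectors, up to powers of the logarithm of the dimension. Paouris and Pathak (2026) obtain the optimal order for the mean width, and the preprint arXiv:2612.43060 treats convex Lipschitz functions with a dimension-dependent factor. Paouris et al. (2022) prove that the cube has extremal Gaussian small ball behaviour among suitably positioned unconditional norms, up to constants in the exponent.

In this paper, we compute the price $B(T,\kappa)$ of Gaussian posteriors. This is the factor on the penalty that makes up for the restriction, over all dimensions and all convex functions with Hessian at most $\kappa$, when the prior variance is multiplied by $T$. It is infinite for $T\ge1$. For fixed $T<1$ and $\kappa\to\infty$, we prove that

$$
B(T,\kappa)=\kappa^{\frac{T}{1-T}+o(1)},\qquad\text{and}\qquad \inf_{T>0}B(T,\kappa)=(1+o(1))\frac{\log\kappa}{\log\log\kappa}. \tag{1}
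$$

The lower bounds are one-dimensional. The difficulty is to show that no convex function of many variables does worse.

We first obtain an explicit price of order $\log\kappa$, by a dimension-free variant of the geometric arguments above. We then prove the sharp exponent, which needs a new construction based on the symmetry of third derivatives. Finally, we apply these results to learning.

## 2 Notation

Predictors are points of $\mathbb R^d$. We write $\pi[D]=\int D\,\mathrm d\pi$, and $\mathrm{KL}(\pi,\pi')$ for the KL divergence. We denote by

- $\mathcal N_T$ the measure $\mathcal N(0,TI)$. The reference prior is $\mathcal N_1$, to which any non-degenerate Gaussian prior reduces by an affine map;
- $G$ a standard Gaussian vector, and $(W_r)$ a Brownian motion in $\mathbb R^d$ with filtration $(\mathcal F_r)$;
- $\mathcal C_\kappa$ the convex functions with $\kappa$-Lipschitz gradient. They satisfy $0\preceq\nabla^2V\preceq\kappa I$ almost everywhere.

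For $0\prec\Sigma\preceq I$ we set $K(\Sigma)=-\frac12\log\det\Sigma$, so that

$$
\mathrm{KL}(\mathcal N(m,T\Sigma),\mathcal N_T)\le \frac{|m|^2}{2T}+K(\Sigma). \tag{2}
$$

For convex $V$, the mean $\mathcal N(m,\Sigma)[V]$ is non-decreasing in $\Sigma$, by Jensen's inequality. We use four classical facts.

- **(F1)** The Brenier map $\Theta$ from $\mathcal N_1$ to $\mu$ satisfies $\mathbb E|\Theta(G)-G|^2\le2\,\mathrm{KL}(\mu,\mathcal N_1)$ (Talagrand, 1996).
- **(F2)** If $\mathrm d\mu/\mathrm d\mathcal N_1$ is log-concave, then $\Theta$ is Lipschitz with symmetric Jacobian $0\preceq\nabla\Theta\preceq I$ (Caffarelli, 2000). In particular $\operatorname{Cov}\mu\preceq I$.
- **(F3)** If $\phi$ is $C^2$, so is $H\mapsto\operatorname{Tr}\phi(H)$ on symmetric matrices (Lewis and Sendov, 2001). At $H=\operatorname{diag}(h_i)$, its second derivative in direction $D$ is $\sum_{i,j}D_{ij}^2\frac{\phi'(h_i)-\phi'(h_j)}{h_i-h_j}$, the quotient being $\phi''(h_i)$ if $h_i=h_j$. For $\phi(h)=h\log h$, this second derivative is jointly convex in $H\succ0$ and $D$ (Lieb, 1973).
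- **(F4)** For $A\succ0$ and symmetric $Y,Y'$, one has $\operatorname{Tr}AY\le\operatorname{Tr}(A\log A-A)+\operatorname{Tr}e^Y$ (Klein) and $\operatorname{Tr}e^{Y+Y'}\le\operatorname{Tr}e^Ye^{Y'}$ (Golden–Thompson).

## 3 From restricted Legendre transforms to a price

Let $R$ and $\tilde R$ be the empirical and true risks of a $[0,1]$-valued loss on $n$ i.i.d. observations. Fix a prior $\pi_{\rm p}$ and $\lambda>0$. Catoni's bound (Alquier, 2024, Theorem 2.1) states that, with probability at least $1-\delta$, every $\pi$ satisfies

$$
\pi[\tilde R]\le\pi[R]+\lambda\,\mathrm{KL}(\pi,\pi_{\rm p})+\lambda\log\frac1\delta+\frac1{8n\lambda}. \tag{3}
$$

It remains true when $R$ is replaced by a convex majorant, and optimising it is a Legendre transform evaluated at $-V=-R/\lambda$.

Let $P_{T,b}(\nu)=\mathrm{KL}(\nu,\mathcal N_T)/b$ if $\nu$ is Gaussian, and $+\infty$ otherwise. Its Legendre transform is $P^*_{T,b}(D)=\sup_\nu\{\nu[D]-P_{T,b}(\nu)\}$. We call $b>0$ *admissible* for $(T,\kappa)$ if $\log\mathcal N_1[e^{-V}]\le P^*_{T,b}(-V)$ for every $d$ and every $V\in\mathcal C_\kappa$. By the Donsker–Varadhan formula, this means

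$$
\inf_{\nu\text{ Gaussian}}\Big\{\nu[V]+\tfrac1b\mathrm{KL}(\nu,\mathcal N_T)\Big\}\le\inf_\pi\big\{\pi[V]+\mathrm{KL}(\pi,\mathcal N_1)\big\}. \tag{4}
$$

The *price* $B(T,\kappa)$ is the infimum of the admissible $b$.

We treat the mean and the covariance separately. Fix $V\in\mathcal C_\kappa$ and $m\in\mathbb R^d$. For $0\prec\Sigma\preceq I$, let

$$
\Psi(\Sigma)=\inf\big\{\pi[V]+\mathrm{KL}(\pi,\mathcal N(m,\Sigma)) : \pi\text{ has mean }m\big\}.
$$

Every $\pi$ with mean $m$ satisfies

$$
\Psi(I)+|m|^2/2\le\pi[V]+\mathrm{KL}(\pi,\mathcal N_1). \tag{5}
$$

Part (ii) below is a penalised form of the maximal Gaussian measure position of Bobkov (2011), which Paouris and Pathak (2026) also use.

**Lemma 1.** *The infimum $\Psi(\Sigma)$ is attained at a measure $\pi_\Sigma$ with log-concave density with respect to $\mathcal N(m,\Sigma)$. Moreover:*

*(i) $\Psi(\Sigma)\le\Psi(I)$ for all $0\prec\Sigma\preceq I$;*

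*(ii) some $0\prec\Sigma_0\preceq I$ satisfies $\Psi(\Sigma_0)+\frac1{10}K(\Sigma_0)\le\Psi(I)$ and $\operatorname{Cov}\pi_{\Sigma_0}\succeq\frac9{10}\Sigma_0$.*

*Proof.* The function $F(\theta)=\log\mathcal N(m,\Sigma)[e^{-V+\langle\theta,\cdot-m\rangle}]$ is finite, since $V$ has an affine minorant. It tends to infinity with $|\theta|$, since the measure has full support. At its minimiser, the corresponding tilted measure $\pi_\Sigma$ has mean $m$. The Donsker–Varadhan formula shows that $\pi_\Sigma$ is optimal and that $\Psi(\Sigma)=\sup_\theta(-F(\theta))$. Hence $\Psi$ is lower semicontinuous.

For $D\succeq0$, using $\pi_\Sigma$ as a competitor gives

$$
\Psi\big((\Sigma^{-1}+D)^{-1}\big)-\Psi(\Sigma)\le\tfrac12\operatorname{Tr}(D\operatorname{Cov}\pi_\Sigma)-\tfrac12\log\det(I+\Sigma D). \tag{6}
$$

By (F2), $\operatorname{Cov}\pi_\Sigma\preceq\Sigma\preceq I$, so the right-hand side is at most $\frac14\operatorname{Tr}D^2$. Moving the precision matrix from $I$ to $\Sigma^{-1}$ in $j$ equal steps therefore increases $\Psi$ by at most $O(1/j)$. This proves (i).

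Since $\Psi\ge V(m)$, the function $\Psi+K/10$ has a minimiser $\Sigma_0$. Its minimality and (6) give $\operatorname{Tr}(D\operatorname{Cov}\pi_{\Sigma_0})\ge\frac9{10}\log\det(I+\Sigma_0D)$ for all $D\succeq0$. Expanding at $D=0$ proves (ii). ∎

We denote by $\mu_\Sigma$ the image of $\pi_\Sigma$ under $x\mapsto\Sigma^{-1/2}(x-m)$. It is centred, and

$$
\Psi(\Sigma)=\mu_\Sigma\big[V(m+\Sigma^{1/2}\,\cdot)\big]+\mathrm{KL}(\mu_\Sigma,\mathcal N_1). \tag{7}
$$

## 4 Legendre transform over Gaussian posteriors

### 4.1 An initial upper bound

For $h\ge0$ and $p,q>0$, define

$$
\psi(h)=(1+h)\log(1+h)-h,\qquad \omega(p,q)=\frac{\log p-\log q}{p-q}=\int_0^\infty\frac{\mathrm dz}{(p+z)(q+z)}.
$$

The next lemma is a standard use of the convexity of matrix entropies (compare Chen and Tropp, 2014).

**Lemma 2.** *Let $N$ be a measurable map from $\mathbb R^d$ to symmetric matrices of any fixed size, with $0\preceq N\preceq\kappa I$. Set $L=\log(1+\kappa)$, $H_r=\mathbb E[N(W_1)\mid\mathcal F_r]$ and $D_l=\partial_{x_l}\mathbb EN(x+G)|_{x=0}$. In a basis where $H_0=\operatorname{diag}(h_i)$,*

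$$
\frac12\sum_{i,j,l}\omega(1+h_i,1+h_j)(D_l)_{ij}^2\le\sum_ih_i\big(L-\log(1+h_i)\big). \tag{8}
$$

*Moreover, for $0\le r\le1$,*

$$
\mathbb E\operatorname{Tr}\psi(H_r)-\operatorname{Tr}\psi(H_0)\le rL\operatorname{Tr}H_0. \tag{9}
$$

*Proof.* Let $f(r)=\mathbb E\operatorname{Tr}\psi(H_r)$, which is continuous on $[0,1]$. On $[0,1)$ we have $\mathrm dH_r=\sum_lD_{l,r}\,\mathrm dW^l_r$, where each $D_{l,r}$ is a martingale started at $D_l$. By Itô's formula and (F3), $f'(r)$ is the expectation of a convex function of the martingale $(H_r,D_{1,r},\dots,D_{d,r})$. Hence $f$ is convex, and $f'(0)$ is the left-hand side of (8).

It remains to bound $f(1)-f(0)$ by the right-hand side of (8). Convexity of $\psi$ gives $f(1)\le\sum_ih_i\psi(\kappa)/\kappa$. The bound follows because $\psi(h)/h-\log(1+h)$ is decreasing. ∎

**Proposition 3.** *Let $\kappa\ge1$, $L=\log(1+\kappa)$ and $s_0^2=1/(8L)$. Then*

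$$
\mathcal N(m,s_0^2\Sigma_0)[V]+\tfrac1{10}K(\Sigma_0)\le\Psi(I). \tag{10}
$$

*In particular, $b=1/T$ is admissible whenever $1/T\ge\max(10,8L)$.*

*Proof.* Let $\varphi=V(m+\Sigma_0^{1/2}\,\cdot)\in\mathcal C_\kappa$, $k=\mathrm{KL}(\mu_{\Sigma_0},\mathcal N_1)$ and $t=4s_0^2=1/(2L)<1$. Let $\Theta$ be the Brenier map to $\mu_{\Sigma_0}$ and $X=\Theta(W_t/\sqrt t)$. The Clark–Ocone formula gives

$$
X=\frac1{\sqrt t}\int_0^t(I-M_r)\,\mathrm dW_r,\qquad M_r=I-\mathbb E\big[\nabla\Theta(W_t/\sqrt t)\mid\mathcal F_r\big].
$$

By (F2), $0\preceq M_r\preceq I$. Itô's isometry gives $\operatorname{Cov}X\preceq I-M_0$, so that $\mathbb EM_r=M_0\preceq I/10$. With (F1), it also gives $\int_0^t\mathbb E\operatorname{Tr}M_r^2\,\mathrm dr\le2tk$.

Take $N=\nabla^2\varphi(s_0\,\cdot)$ in Lemma 2 and let $\tau=\operatorname{Tr}H_0$. Apply (F4) with $A=I+H_r$ and $Y=\log(I+H_0)+M_r$, and take expectations. By (9),

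$$
\mathbb E\operatorname{Tr}H_rM_r\le rL\tau+\mathbb E\operatorname{Tr}H_0(e^{M_r}-I)+\mathbb E\operatorname{Tr}(e^{M_r}-I-M_r)\le\big(rL+\tfrac15\big)\tau+\mathbb E\operatorname{Tr}M_r^2 .
$$

The integral over $[0,t]$ is at most $t(\tau/2+2k)$. Since $\nabla\varphi(s_0W_1)$ equals its mean plus $s_0\int_0^1H_r\,\mathrm dW_r$, convexity gives

$$
\mathbb E\varphi(X)-\mathbb E\varphi(s_0W_1)\ge\mathbb E\langle\nabla\varphi(s_0W_1),X-s_0W_1\rangle=\frac12\int_0^t\mathbb E\operatorname{Tr}H_r(I-M_r)\,\mathrm dr-\frac{t\tau}4\ge-k .
$$

Now (10) follows from (7) and Lemma 1(ii). Admissibility follows from (2) and (5). ∎

### 4.2 Refinement of the upper bound

The previous proof stops at time $1/(2L)$, before the conditional Hessian has moved much. To reach any time $t<1$, we slow the Brownian motion in the directions where this Hessian exceeds a moving barrier, and show that little is lost by doing so.

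Matrix-valued speeds go back to Eldan (2013), and the freezing of saturated directions appears in Lovett and Meka (2015). Symmetry of a third-order tensor is also exploited by Guan (2024). The barrier argument and the following inequality are, to our knowledge, new.

**Theorem 4 (A sharp change of measure for convex functions).** *For $0<\varepsilon\le1/6$ there is $C_\varepsilon\ge1$ with the following property. Let $0<t\le1-\varepsilon$, $s=(1-3\varepsilon)\sqrt t$ and $\kappa,\eta>0$. Let $\varphi\in\mathcal C_\kappa$ satisfy $\mathbb E\nabla^2\varphi(G)\preceq\eta I$. Then every centred $X$ with law $\mu$ satisfies*

$$
\mathbb E\varphi(G)+\varepsilon\,\mathbb E\Delta\varphi(G)\le\mathbb E\varphi(X/s)+C_\varepsilon\,\eta\Big(1+\frac\kappa\eta\Big)^{(1+\varepsilon)t}\mathrm{KL}(\mu,\mathcal N_1). \tag{11}
$$

*Proof.* Dividing $\varphi$ by $\eta$, we assume $\eta=1$. Set $L=\log(1+\kappa)$, $v=(1+\varepsilon)L$, $\tau=\mathbb E\Delta\varphi(G)$ and $k=\mathrm{KL}(\mu,\mathcal N_1)$, which we may assume finite. Choose $J\ge1$ such that $\zeta:=(J+1)/(e^J-1)\le\varepsilon^3/8$. Let $c=\varepsilon^3/(8J)$ and $\rho=e^{1/c}$.

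*Step 1: two scalar inequalities.* Define

$$
w(x)=\big(1-c\log(1+(\rho-x)_+)\big)_+ .
$$

This function is non-decreasing and $c$-Lipschitz. It vanishes on $(-\infty,1]$ and equals $1$ on $[\rho,\infty)$. Let $\bar w(x,x')$ be its mean between $x$ and $x'$. For $x\le x'$,

$$
\bar w(x,x')\le w(x)+cJ\qquad\text{unless }x<\rho-J\text{ and }x'>\rho. \tag{12}
$$

Indeed, if $x\ge\rho-J$ then $w(x)\ge1-cJ$. If $x<\rho-J$ and $x'\le\rho$, then with $z=\rho-x$,

$$
\bar w(x,x')-w(x)\le\bar w(x,\rho)-w(x)\le\frac cz\int_0^z\log\frac{1+z}{1+y}\,\mathrm dy\le c .
$$

Next, if $q\le\beta$, $p\ge e^J\beta$ and $p'>0$, then

$$
\min(1,\beta/p')\,\omega(p,q)\le\zeta\,\omega(p',q). \tag{13}
$$

To see this, note that $\omega(p,q)$ decreases in $p$ while $p\,\omega(p,q)$ increases. Hence $\min(1,\beta/p')\,\omega(\beta,q)\le\omega(p',q)$. Also $\beta\omega(\beta,q)\ge\max(1,\log(\beta/q))$, so that

$$
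\omega(p,q)\le\omega(e^J\beta,q)\le\frac{J+\log(\beta/q)}{(e^J-1)\beta}\le\zeta\,\omega(\beta,q).
$$

*Step 2: the slowed process.* Let $u(z,\Gamma)=\mathcal N(z,\Gamma)[\varphi]$, and define the barrier $\beta_r=e^{vr+\rho-J}$. Starting from $Z_0=0$ and $\Gamma_0=I$, solve

$$
\mathrm dZ_r=A_r\,\mathrm dW_r,\qquad \mathrm d\Gamma_r=-A_r^2\,\mathrm dr,\qquad A_r=\min\big(I,\beta_r(I+H_r)^{-1}\big),
$$

where $H_r=\nabla_z^2u(Z_r,\Gamma_r)$ and the minimum acts on eigenvalues. The coefficients are bounded and Lipschitz on $\{\Gamma\succeq\varepsilon I/2\}$. Since $0\preceq A_r\preceq I$, we have $\Gamma_r\succeq(1-r)I$, and the solution exists on $[0,t]$.

Let $y_r=\nabla_zu(Z_r,\Gamma_r)$ and $U=\nabla_z^3u(Z_r,\Gamma_r)$. Itô's formula and the heat equation give

$$
\mathrm dy_r=H_rA_r\,\mathrm dW_r,\qquad \mathrm d(H_r)_{ij}=\sum_lU_{ijl}\,(A_r\,\mathrm dW_r)_l .
$$

In particular $\mathbb E\operatorname{Tr}H_r=\tau$. The tensor $U$ is bounded, and it is symmetric in its three indices.

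*Step 3: entropy bounds.* Fix $r$ and work in an orthonormal basis where $H_r=\operatorname{diag}(h_i)$ and $A_r=\operatorname{diag}(a_i)$. Write

$$
x_i=\log(1+h_i)-vr,\qquad w_i=w(x_i),\qquad\omega_{ij}=\omega(1+h_i,1+h_j).
$$

For a set $S$ of indices, apply (8) to the $S\times S$ block of $\nabla^2\varphi(Z_r+\Gamma_r^{1/2}\,\cdot)$. Since $\Gamma_r\succeq(1-r)I$,

$$
\frac12\sum_{i,j\in S}\sum_l\omega_{ij}U_{ijl}^2\le\sum_{i\in S}h_i\,\frac{L-\log(1+h_i)}{1-r}.
$$

The fraction is always at most $L/\varepsilon$. It is at most $L$ when $w_i>0$, because then $\log(1+h_i)\ge Lr$. Take first all indices, and then $S=\{i:w_i>z\}$, integrating over $z\in(0,1)$. We obtain

$$
\frac12\sum_{i,j,l}\omega_{ij}U_{ijl}^2\le\frac L\varepsilon\operatorname{Tr}H_r,\qquad \frac12\sum_{i,j,l}\min(w_i,w_j)\,\omega_{ij}U_{ijl}^2\le L\sum_ih_iw_i. \tag{14}
$$

*Step 4: little of the trace is slowed.* Consider the non-negative potential $\operatorname{Tr}\phi_r(H_r)$, where

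$$
\phi_r(h)=\int_0^h\int_{-\infty}^{\log(1+z)-vr}w(x)\,\mathrm dx\,\mathrm dz .
$$

It vanishes at $r=0$, since $H_0\preceq I$ and $\log2<1$. By (F3), its drift is

$$
\sum_i\partial_r\phi_r(h_i)+\frac12\sum_{i,j,l}a_l^2\,\bar w(x_i,x_j)\,\omega_{ij}U_{ijl}^2. \tag{15}
$$

As $w$ is $c$-Lipschitz and $\int_0^h\log\frac{1+h}{1+z}\,\mathrm dz\le h$, the first sum is at most $-v\sum_ih_i(w_i-c)$.

Call a pair $(i,j)$ *long* if one of $x_i,x_j$ exceeds $\rho$ and the other is below $\rho-J$. By (12) and (14), the pairs that are not long contribute at most

$$
L\sum_ih_iw_i+\frac{cJL}\varepsilon\operatorname{Tr}H_r .
$$

For a long pair with $x_i>x_j$, we have $1+h_i>e^J\beta_r$ and $1+h_j<\beta_r$. Then (13) gives $a_l^2\omega_{ij}\le\zeta\omega_{jl}$ for every $l$. Since $U_{ijl}=U_{jli}$, the long pairs, counted in both orders, contribute at most

$$
\zeta\sum_{i,j,l}\omega_{jl}U_{jli}^2\le\frac{2\zeta L}\varepsilon\operatorname{Tr}H_r .
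$$

Our constants satisfy $2c+(cJ+2\zeta)/\varepsilon\le\varepsilon^2/2$. The drift (15) is therefore at most

$$
-\varepsilon L\sum_ih_iw_i+\tfrac12\varepsilon^2L\operatorname{Tr}H_r .
$$

The martingale part has bounded integrand. Integrating and taking expectations gives $\int_0^t\mathbb E\sum_ih_iw_i\,\mathrm dr\le\varepsilon t\tau/2$. If $a_i<1$, then $x_i>\rho-J$ and $w_i\ge1/2$. Hence

$$
\int_0^t\mathbb E\operatorname{Tr}H_rA_r\,\mathrm dr\ge(1-\varepsilon)t\tau,\qquad\int_0^t\mathbb E\operatorname{Tr}(H_rA_r)^2\,\mathrm dr\le t\beta_t\tau, \tag{16}
$$

where the second inequality uses $h_ia_i\le\beta_t$.

*Step 5: the coupling.* Let $\bar G=Z_t+\Gamma_t^{1/2}G$, with $G$ independent of $W$. For each $\theta$, the process $\exp(\mathrm i\langle\theta,Z_r\rangle-\frac12\langle\theta,\Gamma_r\theta\rangle)$ is a bounded martingale, so $\bar G$ is standard Gaussian. Moreover $\mathbb E[\nabla\varphi(\bar G)\mid\mathcal F_t]=y_t$.

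Realise $X$ as the Brenier image of $W_t/\sqrt t$. It is centred and $\mathcal F_t$-measurable. Itô's isometry, (16), (F1) and the Cauchy–Schwarz inequality give

$$
\mathbb E\langle\nabla\varphi(\bar G),X\rangle=\mathbb E\langle y_t-y_0,X\rangle\ge(1-\varepsilon)\sqrt t\,\tau-\sqrt{2t\beta_t\tau k}\ge\sqrt t\Big((1-2\varepsilon)\tau-\frac{\beta_tk}{2\varepsilon}\Big).
$$

Gaussian integration by parts gives $\mathbb E\langle\nabla\varphi(\bar G),\bar G\rangle=\tau$. By convexity,

$$
\mathbb E\varphi(X/s)-\mathbb E\varphi(\bar G)\ge\mathbb E\langle\nabla\varphi(\bar G),X/s-\bar G\rangle\ge\varepsilon\tau-\beta_tk/\varepsilon .
$$

This proves (11) with $C_\varepsilon=e^\rho/\varepsilon$. ∎

**Remark 1 (Some intuition on the proof).** In dimension one, let $\varphi''$ equal $\kappa$ on a tail of probability $1/\kappa$ and $0$ elsewhere. Most of $\mathbb EH_r$ then comes from values $\kappa^{r+o(1)}$, which explains the barrier. In higher dimension, entropy only limits the *average* speed of the log-eigenvalues, and part of the trace could jump far ahead. Such jumps are driven by some direction $l$. If $h_l$ is large, that direction is slowed. If $h_l$ is small, symmetry charges the jump to the pair $(j,l)$, where it costs much more entropy.

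### 4.3 The general inequality

We now remove the assumption on the mean Hessian by optimising the covariance.

**Theorem 5.** *For $0<\alpha<1$ there is $C_\alpha$ with the following property. Let $d\ge1$, $\kappa\ge1$, $0<T\le1-\alpha$ and $V\in\mathcal C_\kappa$. For every $\pi$ with mean $m$, there is $0\prec\Sigma\preceq I$ such that*

$$
\mathcal N(m,T\Sigma)[V]+\frac{|m|^2}2+\frac{K(\Sigma)+\operatorname{rank}(I-\Sigma)}{C_\alpha\,\kappa^{(1+\alpha)T/(1-T)}}\le\pi[V]+\mathrm{KL}(\pi,\mathcal N_1). \tag{17}
$$

*Proof.* Set $s=\sqrt T/(1-\varepsilon)$, $t=s^2/(1-3\varepsilon)^2$ and $\vartheta=(1+\varepsilon)t$. Choose $\varepsilon\le1/6$, depending on $\alpha$ only, so that for all $T\le1-\alpha$,

$$
t\le1-\varepsilon,\qquad\frac\vartheta{1-\vartheta}+\varepsilon T\le(1+\alpha)\frac T{1-T}.
$$

Let $\eta=(C_\varepsilon(1+\kappa)^\vartheta)^{-1/(1-\vartheta)}\le1$. The coefficient of the divergence in (11) is then at most $1$.

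Let $\Sigma_1$ minimise $\mathcal N(m,s^2\Sigma)[V]+\eta K(\Sigma)$ over $0\prec\Sigma\preceq I$. Let $\varphi=V(m+s\Sigma_1^{1/2}\,\cdot)\in\mathcal C_\kappa$. Denote by $P$ the orthogonal projection onto $\ker(I-\Sigma_1)$, and set $q=d-\operatorname{rank}P$. Along $\Sigma_1^{1/2}(I+zD)\Sigma_1^{1/2}$, the objective has derivative

$$
\tfrac12\operatorname{Tr}\big[D(\mathbb E\nabla^2\varphi(G)-\eta I)\big]
$$

at $z=0$. Every $D\preceq0$ is a feasible direction, and so is $D=I-P$. Hence $\mathbb E\nabla^2\varphi(G)\preceq\eta I$ and $\mathbb E\Delta\varphi(G)\ge\eta q$.

Apply Theorem 4 to $\mu_{\Sigma_1}$. Using $P\preceq\Sigma_1$, (7) and Lemma 1(i), we get

$$
\mathbb EV(m+sPG)+\varepsilon\eta q\le\Psi(I). \tag{18}
$$

This Gaussian is degenerate in $q$ directions, which we fill in with Proposition 3. Let $Q=(1-\varepsilon)sP+\varepsilon s_0\Sigma_0^{1/2}$. By convexity, (18) and (10),

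$$
\mathbb EV(m+QG)+(1-\varepsilon)\varepsilon\eta q+\tfrac\varepsilon{10}K(\Sigma_0)\le\Psi(I).
$$

Take $\Sigma=\min(I,Q^2/T)$, so that $\mathcal N(m,T\Sigma)[V]\le\mathbb EV(m+QG)$. Since $Q\succeq\sqrt TP$, we have $\operatorname{rank}(I-\Sigma)\le q$. Since $Q\succeq\varepsilon s_0\Sigma_0^{1/2}$, comparing ordered eigenvalues gives

$$
K(\Sigma)\le K(\Sigma_0)+q\log_+\frac{\sqrt{8T\log(1+\kappa)}}\varepsilon\le K(\Sigma_0)+2\varepsilon^{-3/2}(1+\kappa)^{\varepsilon T}q,
$$

where we used $\log_+x\le x$ and $\sqrt{8x}\le2e^x$. With $b=10\,\varepsilon^{-5/2}(1+\kappa)^{\varepsilon T}/\eta$, it follows that

$$
\mathcal N(m,T\Sigma)[V]+\frac{K(\Sigma)+\operatorname{rank}(I-\Sigma)}b\le\Psi(I).
$$

The choice of $\varepsilon$ ensures $b\le C_\alpha\kappa^{(1+\alpha)T/(1-T)}$, and (5) concludes. ∎

**Remark 2.** When $V\ge0$, (17) also bounds the rank of $I-\Sigma$ in terms of the optimal objective. A low-rank correction of the prior covariance thus suffices, however large $d$ is.

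### 4.4 Tightness

**Theorem 6 (The price of Gaussian posteriors).** *For $0<\alpha<1$ there are $c_\alpha,C_\alpha>0$ such that, for all $\kappa\ge1$ and $0<T\le1-\alpha$,*

$$
\max\Big(\frac1T,\;c_\alpha\kappa^{(1-\alpha)\frac T{1-T}}\Big)\le B(T,\kappa)\le\max\Big(\frac1T,\;C_\alpha\kappa^{(1+\alpha)\frac T{1-T}}\Big). \tag{19}
$$

*For $T\ge1$, $B(T,\kappa)=\infty$. Both statements in (1) hold.*

*Proof.* The upper bound follows from (17) and (2). For the lower bounds, let $b$ be admissible and take $d=1$. For $V(x)=x$, inequality (4) reads $-bT/2\le-1/2$, so $b\ge1/T$.

We next use $V_a(x)=\frac\kappa2(|x|-a)_+^2$. It is even and convex, so only the centred measures $\nu=\mathcal N(0,T\sigma^2)$ need be considered in (4). Their divergence from $\mathcal N_T$ is $\frac12(\sigma^2-1)-\log\sigma$.

*Case $T<1$.* Fix $0<T_1\le\min(T,1-\alpha)$ and $0<\varepsilon\le1/2$. Choose $a>0$ such that $z:=e^{-a^2/2}=\varepsilon^2/(9b)$. Since $\mathbb P(|G|>a)\le z$, conditioning $\mathcal N_1$ on $[-a,a]$ bounds the right-hand side of (4) by $2z$.

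If $\sigma^2\le1-\varepsilon$, the penalty alone is at least $\varepsilon^2/(4b)>2z$. Otherwise, with $u=T_1(1-\varepsilon)/(1+\varepsilon)$,

$$
\nu[V_a]\ge\frac{\kappa(1-\varepsilon)T_1}2\,\mathbb P\Big(|G|\ge\frac a{\sqrt{(1-\varepsilon)T_1}}+1\Big)\ge2c'\kappa T_1z^{1/u},
$$

where $c'\in(0,1]$ depends on $\varepsilon$ only. Admissibility therefore forces

$$
9b/\varepsilon^2=1/z\ge(c'\kappa T_1)^{u/(1-u)}.
$$

For $\varepsilon$ small enough in terms of $\alpha$, the exponent lies between $(1-\alpha)T_1/(1-T_1)$ and $T_1/\alpha$. As $(c'T_1)^{T_1/\alpha}$ is bounded below, we obtain

$$
b\ge c_\alpha\kappa^{(1-\alpha)T_1/(1-T_1)}. \tag{20}
$$

Taking $T_1=T$ proves (19).

*Case $T\ge1$.* Let $p_a=\mathbb P(|G|>a)$ and $e_a=\mathbb EV_a(G)$. Convexity in $\sigma$ gives $\nu[V_a]\ge e_a+(\sigma-1)\kappa p_a$, and the divergence is at least $(\sigma-1)^2/2$. The left-hand side of (4) is thus at least $e_a-b\kappa^2p_a^2/2$.

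Since $V_a\ge2$ outside $[-a-2,a+2]$, conditioning on this interval bounds the right-hand side by $(e_a-p_{a+2})/(1-p_{a+2})$. This is at most $e_a-p_{a+2}/2$ for large $a$. As $p_a^2/p_{a+2}\to0$, no $b$ is admissible.

*Optimising $T$.* Let $T_\kappa=\log\log\kappa/\log\kappa$, fix $\alpha\le1/4$ and let $\kappa$ be large. For $T\le(1-2\alpha)T_\kappa$, both sides of (19) equal $1/T$. For $(1+2\alpha)T_\kappa\le T<1$, (20) with $T_1=(1+2\alpha)T_\kappa$ gives $B(T,\kappa)\ge c_\alpha(\log\kappa)^{1+\alpha/2}$. In between, $B(T,\kappa)\ge1/T$. Letting $\alpha\to0$ gives the second part of (1), and the first follows from (19). ∎

## 5 Application to Learning Theory

### 5.1 PAC-Bayes bounds for convex Lipschitz losses

By Proposition 3 and Theorem 5, there are numbers $b_\kappa>1$ with

$$
b_\kappa\le\max\big(10,\,8\log(1+\kappa)\big),\qquad b_\kappa=(1+o(1))\frac{\log\kappa}{\log\log\kappa},
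$$

such that $b_\kappa$ is admissible for $(1/b_\kappa,\kappa)$. In this subsection $T=1/b_\kappa$. The prior $\mathcal N_T$ does not depend on the data.

**Corollary 7.** *Let $R$ be convex and $\Lambda$-Lipschitz, and let $\kappa\ge1$. For every $\pi$ with $k=\mathrm{KL}(\pi,\mathcal N_1)<\infty$, some Gaussian $\nu$ satisfies*

$$
\mathrm{KL}(\nu,\mathcal N_T)\le b_\kappa k,\qquad\nu[R]\le\pi[R]+\Lambda\sqrt{2k/\kappa}.
$$

*Proof.* For $\lambda>0$, let $R_\lambda(x)=\min_y\{R(y)+\frac{\lambda\kappa}2|x-y|^2\}$. This Moreau envelope satisfies $R_\lambda/\lambda\in\mathcal C_\kappa$ and $0\le R-R_\lambda\le\Lambda^2/(2\lambda\kappa)$. Hence (4) gives

$$
\inf_{\nu\text{ Gaussian}}\Big\{\nu[R]+\frac\lambda{b_\kappa}\mathrm{KL}(\nu,\mathcal N_T)\Big\}\le\pi[R]+\lambda k+\frac{\Lambda^2}{2\lambda\kappa}. \tag{21}
$$

If $k=0$, take $\nu=\mathcal N_T$. Otherwise, let $g(x)$ be the minimum of $\nu[R]$ over the compact set of Gaussians with $\mathrm{KL}(\nu,\mathcal N_T)\le x$. Both quantities are convex in the mean and the square root of the covariance, so $g$ is convex and non-increasing.

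Let $-\lambda_1/b_\kappa\le0$ be a subgradient of $g$ at $b_\kappa k$. For $\lambda=\lambda_1+\lambda_0$ with $\lambda_0>0$, the left-hand side of (21) is at least $g(b_\kappa k)+\lambda_1k$. Thus $g(b_\kappa k)\le\pi[R]+\lambda_0k+\Lambda^2/(2\lambda_0\kappa)$, and we optimise $\lambda_0$. ∎

Every PAC-Bayes bound that increases with the empirical risk and the divergence therefore transfers to Gaussian posteriors. We spell this out for (3).

**Corollary 8.** *Let $\ell(\cdot,z)$ be convex and $\Lambda$-Lipschitz for all $z$, with $\Lambda\ge1$, and let $R$ be its empirical risk. Let $\ell_0\le\ell$ be a $[0,1]$-valued loss with true risk $\tilde R_0$. Fix $\lambda>0$ and $\kappa=4n\Lambda^2$. Let $\hat\nu$ minimise $\nu[R]+\lambda\,\mathrm{KL}(\nu,\mathcal N_T)$ over Gaussians. With probability at least $1-\delta$,*

$$
\hat\nu[\tilde R_0]\le\inf_\pi\big\{\pi[R]+b_\kappa\lambda\,\mathrm{KL}(\pi,\mathcal N_1)\big\}+\lambda\log\frac1\delta+\frac1{4n\lambda}.
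$$

*Proof.* Apply (3) to $\ell_0$ with prior $\mathcal N_T$, then (21) with $b_\kappa\lambda$ in place of $\lambda$. ∎

The infimum runs over all posteriors, whereas $\hat\nu$ solves a finite-dimensional convex programme (Challis and Barber, 2013). The dimension does not appear.

### 5.2 From the price to cold posteriors

The cold posterior at temperature $T$ is obtained by raising the Gibbs density, prior included, to the power $1/T$ (Wenzel et al., 2020). Its Gaussian variational approximation minimises $\nu[V]+T\,\mathrm{KL}(\nu,\mathcal N_T)$, which is the left-hand side of (4) with $b=1/T$.

The last step of the proof of Theorem 6 thus gives a sharp threshold at $T_\kappa=\log\log\kappa/\log\kappa$. For $T\le(1-o(1))T_\kappa$, every $V\in\mathcal C_\kappa$ satisfies

$$
\log\mathcal N_1\big[e^{-V}\big]\;\le\;P^*_{T,1/T}(-V)\;\le\;T\log\mathcal N_T\big[e^{-V/T}\big],
$$

the second inequality being the Donsker–Varadhan formula. For $T\ge(1+o(1))T_\kappa$, the first inequality fails for some $V$.

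## 6 Perspectives

### 6.1 Constants

The constant $C_\varepsilon$ in Theorem 4 is doubly exponential in a power of $1/\varepsilon$, so our convergence rate in (1) is very slow. Proposition 3 is the version to use numerically. We do not know whether dimension one is exactly extremal for each finite $\kappa$.

### 6.2 Other families and other functions

Our posteriors have non-diagonal covariances, and the results do not cover mean-field families. Convexity is used throughout. The size of the restricted transform at a generalisation gap that is not concave remains open.

## 7 Conclusion

For convex risks, the loss caused by restricting a PAC-Bayes bound to Gaussian posteriors is governed by the prior variance and by a condition number, and not by the dimension. It cannot be compensated under the original prior. It becomes polynomial, with exponent exactly $T/(1-T)$, under any fixed reduction of the variance. Under the best reduction it is asymptotic to $\log\kappa/\log\log\kappa$.
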